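# Cooling Through the Width Wall: A Sharp Temperature–Width Law for Pattern Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph invariants can be graded by the generalized hypertree width of the patterns whose densities determine them. Entropy-regularized template alignment has been proposed as a way past the resulting *Width Wall*, but its own position in the hierarchy has not been identified. We show that this position is set by the temperature. For templates with entries bounded by one, inputs of edge density at most $\rho$, and normalized temperature $\tau$, the alignment score is *exactly* determined by densities of width $O(1+\rho/\tau^2)$, whatever the number of vertices. The same holds for the set of all stationary values of the non-concave alignment objective. Unweighted hypergraphs show that the bound is optimal as a function of $\rho/\tau^2$. The proof rests on an anchoring theorem: every stationary alignment is constant on the cells obtained by marking $O(\rho/\tau^2)$ vertices and refining. Consequently, at a fixed temperature, no number of bounded templates takes an alignment network beyond a fixed level of the hierarchy.

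## 1 Introduction

Hypergraphs record interactions among several entities at once, and a model for such data must summarize them without using vertex labels. It can count small patterns, or it can align the input with a template. Jiang et al. [1] graded the first kind of summary into levels $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ by generalized hypertree width, and called the limit of a fixed level the Width Wall. Their architecture InvNet uses the second kind of summary to get past it.

However, alignment is used in a softened form. Permutations are replaced by doubly stochastic matrices, and an entropy term is added with a weight called the temperature. At high temperature the objective is strictly concave, so its maximizer inherits every symmetry of the input. At zero temperature it encodes hard combinatorial problems. Between these extremes it can have many maximizers, each breaking the symmetries differently. We therefore ask: *at a given temperature, which level of the width hierarchy does the alignment score occupy?*

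Approximation arguments do not answer this question. Membership in $\mathcal H_r$ requires the score to be identical on inputs that width $r$ cannot separate, since a readout can amplify any nonzero difference. One might thus expect the required width to become unbounded as soon as concavity fails.

We show that the **alignment width** stays bounded at every positive temperature, and we determine its growth. For $k$-uniform hypergraphs it is
$$\Theta_k(1+\beta^2),\qquad \beta=\frac{\|P\|_\infty\|A\|_2}{\tau},$$
where $P$ is the template and $\|A\|_2^2$ is the mean squared entry of the input. The mechanism is that a stationary alignment can break only a bounded amount of symmetry. Once $O_k(\beta^2)$ suitable vertices are marked, refinement recovers every distinction that the alignment makes between input vertices.

## 2 Pattern Densities and Regularized Alignment

**Notation and Background.** Fix $k\ge2$, and let $\mathbf S^{k,n}$ be the space of real symmetric order-$k$ tensors on $[n]$. An unweighted hypergraph is identified with its adjacency tensor. The symbol $\mathbb E$ denotes a uniform average, over all free indices unless a subscript is shown. We write $\|A\|_2^2=\mathbb EA^2$, which is the edge density in the unweighted case. Logarithms are natural.

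### 2.1 The Width Hierarchy

A *pattern* is a finite simple $k$-uniform hypergraph $F$ without isolated vertices. Its density in $A$ is
$$t(F,A)=\mathbb E_{\phi:V(F)\to[n]}\prod_{e\in E(F)}A(\phi(e)).$$
Its *generalized hypertree width* is the least $r$ for which $F$ has a tree decomposition with every bag covered by at most $r$ hyperedges.

For $r\ge1$ and $A,B\in\mathbf S^{k,n}$, write $A\equiv_rB$ if all patterns of width at most $r$ have equal densities in $A$ and $B$. On a compact set of tensors, $\mathcal H_r$ is the uniform closure of the polynomials in these densities. By Stone–Weierstrass, a continuous function lies in $\mathcal H_r$ exactly when it is constant on the classes of $\equiv_r$.

### 2.2 Alignment Scores and Stationary Couplings

A *coupling* is a function $\gamma:[n]^2\to[0,\infty)$ with $\mathbb E_x\gamma(x,y)=\mathbb E_y\gamma(x,y)=1$, so that $\gamma/n$ is doubly stochastic. For a template $P\in\mathbf S^{k,n}$, an input $A$, and pairs $z_i=(x_i,y_i)$, put
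$$W(z_1,\dots,z_k)=P(x_1,\dots,x_k)\,A(y_1,\dots,y_k).$$
Square brackets denote contraction in all slots but one:
$$W[f_2,\dots,f_k](z)=\mathbb E_{z_2,\dots,z_k}W(z,z_2,\dots,z_k)\prod_{j=2}^k f_j(z_j).$$
We define $A[f_2,\dots,f_k]$ in the same way for functions on $[n]$.

**Definition 2.1 (Regularized alignment score).** Let $\mathcal E(\gamma)=\mathbb E\,\gamma\, W[\gamma,\dots,\gamma]$ and $I(\gamma)=\mathbb E\,\gamma\log\gamma\geq0$. The score at temperature $\tau\ge0$ is
$$S_\tau(P,A)=\max_\gamma\ \bigl\{\mathcal E(\gamma)-\tau I(\gamma)\bigr\}.$$

This function is continuous in $A$. The regularized score of [1, Appendix C.1], with entropy in $[0,\log n]$ and temperature $\tau_0=n^k\tau$, equals $n^k(S_\tau+\tau\log n)$.

**Definition 2.2 (Stationary coupling).** For $\tau>0$, a coupling is *stationary* if it is positive and, for some functions $u,v$,
$$\tau\log\gamma(x,y)=k\,W[\gamma,\dots,\gamma](x,y)+u(x)+v(y).\tag{1}$$

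These are the fixed points of the iteration that linearizes $\mathcal E$ and applies Sinkhorn scaling [2, 3]. Every maximizer is stationary. Indeed, if an entry vanishes, moving toward the constant coupling improves the objective with infinite initial slope. At a positive maximizer, (1) is the Lagrange condition.

### 2.3 Anchored Partitions

A unital subalgebra $\mathcal A\subseteq\mathbb R^{[n]}$ consists of the functions that are constant on the cells of a partition. We call it *stable* if $A[f_2,\dots,f_k]\in\mathcal A$ whenever all $f_j\in\mathcal A$. A function $f(x,y)$ is *$\mathcal A$-measurable* if $f(x,\cdot)\in\mathcal A$ for every $x$.

Put $w(y)=\|A(y,\cdot)\|_2$, so that $\mathbb Ew^2=\|A\|_2^2$. For an unweighted hypergraph, $w^2$ is the normalized degree.

**Definition 2.3 (Anchored algebra).** For a set $X\subseteq[n]$ of *anchors*, $\mathcal A_X$ is the smallest stable algebra containing $w$ and the slices $A(\cdot,\mathbf y)$ for $\mathbf y\in X^{k-1}$. We write $\mathcal A_\circ$ for the smallest of all stable algebras.

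For a graph, $\mathcal A_X$ results from coloring vertices by their neighbors in $X$ and running color refinement.

## 3 Temperature Determines Width

### 3.1 Stationary Couplings Have Few Anchors

**Theorem 3.1 (Anchoring).** *Let $\gamma$ be stationary for $(P,A,\tau)$, and let $\beta=\|P\|_\infty\|A\|_2/\tau$. Then $\gamma$ is $\mathcal A_X$-measurable for some $X$ with*
$$|X|\le1024\,k^6\beta^2.$$
*If $k(k-1)\beta<1$, then $\gamma$ is $\mathcal A_\circ$-measurable.*

Thus two input vertices in the same cell receive exactly the same distribution over template vertices. The theorem needs no assumption on degrees or rank, and it includes saddle points and degenerate maxima.

### 3.2 The Temperature–Width Law

**Definition 3.2 (Alignment width).** Let $r_k(\beta)$ be the least $r\geq1$ such that, for all $n$, all $\tau>0$, and all $P,A,B\in\mathbf S^{k,n}$ with $\|P\|_\infty\max\{\|A\|_2,\|B\|_2\}\le\beta\tau$,
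$$A\equiv_rB\quad\Longrightarrow\quad S_\tau(P,A)=S_\tau(P,B).$$

**Theorem 3.3 (Temperature–width law).** *For every $k\ge2$ there is $c_k>0$ such that, for all $\beta\geq 0$,*
$$c_k\beta^2\ \le\ r_k(\beta)\ \le\ 2+1024\,k^6\beta^2.$$
*Moreover, $r_k(\beta)=1$ when $k(k-1)\beta<1$. Both upper bounds remain valid if the score is replaced by the set of all pairs $(\mathcal E(\gamma),I(\gamma))$ with $\gamma$ stationary.*

The lower bound comes from the following pairs.

**Proposition 3.4 (Separation witnesses).** *There is $K=K(k)$ such that, for all $r\ge1$ and $n\ge Kr$, there are unweighted hypergraphs $A\equiv_rB$ on $[n]$ of edge density at most $K/r$, and a template $P$ with entries in $\{0,-1\}$, satisfying*
$$S_\tau(P,A)>S_\tau(P,B)\qquad\text{for all }0\le\tau\le\frac1{Kr}.$$

### 3.3 Inputs of a Fixed Size

Theorem 3.3 is uniform in $n$. On the domain used in [1], where $n$ is fixed and entries lie in $[0,1]$, a second bound is available.

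**Proposition 3.5 (Width on the unit cube).** *Let $n\ge2$ and $0<\tau\le1$. Let $r$ be the least level containing all scores $S_\tau(P,\cdot)$ with $\|P\|_\infty\le1$, on inputs with entries in $[0,1]$. Then*
$$\frac1K\min\Bigl\{n,\frac1\tau\Bigr\}\ \le\ r\ \le\ \frac{C_k}{\tau}\min\Bigl\{\frac1\tau,\log n\Bigr\}.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Appendix C discusses related work.

## 4 Consequences for Alignment Architectures

**Corollary 4.1 (A Width Wall for regularized alignment).** *Fix $\tau>0$. On inputs with entries in $[0,1]$, consider any continuous readout of features in $\mathcal H_{r_0}$ together with finitely many scores $S_\tau(P_j,\cdot)$, where $\|P_j\|_\infty\le1$. The resulting function lies in $\mathcal H_r$ for*
$$r=\max\bigl\{r_0,\ 2+\lfloor1024k^6/\tau^2\rfloor\bigr\}.$$
*For every $n\ge Kr$, there are two non-isomorphic hypergraphs on $[n]$ that no such model separates.*

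This is immediate from Theorem 3.3 and Proposition 3.4. Jiang et al. suggest approaching universality by adding templates and lowering the temperature. The corollary shows that adding bounded templates cannot replace the cooling.

**Regular inputs.** If $A$ is regular, then $\mathcal A_\circ$ contains only constants. For $k(k-1)\beta<1$, Theorem 3.1 gives $\gamma=1$ and $S_\tau=\mathbb EP\cdot\mathbb EA$. Hence the two Steiner triple systems on 13 points have the same regularized score at high temperature. The separation at every finite temperature asserted in the proof of [1, Theorem 4.1] therefore does not hold for this score.

**Entropic Gromov–Wasserstein cost.** For $k=2$, uniform vertex weights and square loss, the entropic Gromov–Wasserstein cost [3] with regularizer $\varepsilon I$ equals
$$\|P\|_2^2+\|A\|_2^2-2S_{\varepsilon/2}(P,A).$$
A graph pattern of width $r$ has treewidth below $2r$. By [4, 5], the cost between a graph of edge density $\rho$ and any reference with entries in $[-1,1]$ is therefore an invariant of the Weisfeiler–Leman (WL) algorithm of dimension $O(1+\rho/\varepsilon^2)$.

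## 5 Conclusion

Regularized alignment belongs to the same hierarchy as pattern counting, at level $\Theta_k(1+\beta^2)$. The level remains finite after concavity fails, because boundedly many anchors account for all the symmetry that a stationary coupling breaks.

## Limitations

The law is sharp in $\beta$, but the witnesses have edge density of order $\tau$. On the whole unit cube we leave open where the bound uniform in $n$ lies between $1/\tau$ and $1/\tau^2$. We bound the width of the determining patterns and not their size, and we have not optimized the dependence on $k$.

The results concern the variational score and its stationary values. They do not cover Sinkhorn scaling of an arbitrary learned matrix. The normalization also matters: holding the unnormalized temperature $\tau_0$ fixed while $n$ grows sends $\tau$ to zero.

## A Proofs

We first measure how far a stationary coupling is from being measurable (A.1). We then select anchors that reduce this defect to zero (A.2–A.3), and transfer measurable couplings between equivalent inputs (A.4).

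Rescaling $P$ and $\tau$ together, we assume $\|P\|_\infty\le1$. For functions $f_i$ we write $W(f_1,\dots,f_k)=\mathbb E\,f_1W[f_2,\dots,f_k]$, a symmetric multilinear form. In an argument list, $\gamma^j$ means $j$ copies of $\gamma$.

### A.1 The Defect of a Stable Algebra

Let $\gamma$ be stationary and $\mathcal A$ stable. Average each $\gamma(x,\cdot)$ over the cells of $\mathcal A$ to obtain a positive measurable coupling $\bar\gamma$. Define
$$h=\gamma-\bar\gamma,\qquad \eta(y)=\mathbb E_x|h(x,y)|,\qquad R=I(\gamma)-I(\bar\gamma),\qquad J=\mathbb E\,h\log(\gamma/\bar\gamma).$$
Then $\eta\le2$, and $J=0$ exactly when $\gamma$ is measurable. The function $h$ is orthogonal to every measurable function and to every function of $y$ alone. By stability, $W[\bar\gamma^{k-1}]$ is measurable.

**Lemma A.1 (Defect identities).**

(a) *$0\le R\le J$ and $\mathbb E\eta^2\le J$.*

(b) *If $\bar\gamma'$ is the average of $\gamma$ for a larger algebra, then*
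$$\mathbb E_y\bigl(\mathbb E_x|\bar\gamma'-\bar\gamma|\bigr)^2\le2\bigl(I(\bar\gamma')-I(\bar\gamma)\bigr).$$

(c) $\displaystyle\tau J=k\,W(h,\gamma^{k-1})=k\sum_{j=0}^{k-2}W(h,h,\gamma^j,\bar\gamma^{k-2-j}).$

*Proof.* Since $\log\bar\gamma$ is measurable, $R=\mathbb E\gamma\log(\gamma/\bar\gamma)$, and $J-R$ is the relative entropy in the reverse direction. Likewise, $I(\bar\gamma')-I(\bar\gamma)=\mathbb E\bar\gamma'\log(\bar\gamma'/\bar\gamma)$. Pinsker's inequality, applied for each fixed $y$, gives (a) and (b).

For (c), note that $J=\mathbb Eh\log\gamma$. Multiplying (1) by $h$ and averaging gives the first equality. For the second, subtract $W(h,\bar\gamma^{k-1})=0$ and telescope. ∎

### A.2 Column Selection

The next lemma is a one-sided instance of the barrier method of Batson, Spielman and Srivastava [6]; compare [7]. We include the proof for completeness.

**Lemma A.2.** *Let $c_1,\dots,c_N$ be vectors in a Euclidean space with $\sum_i\|c_i\|^2\le1$. For each integer $s\ge0$, one can choose at most $s$ of them so that every $f$ orthogonal to the chosen vectors satisfies*
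$$\sum_i\langle c_i,f\rangle^2\le\frac2{s+2}\|f\|^2.$$

*Proof.* After $t$ steps, let $V$ be the orthogonal complement of the chosen vectors. Let $d_i$ be the projection of $c_i$ to $V$, and put $C=\sum_i d_id_i^\top$ and $\ell=t/2$. We maintain, on $V$,
$$\mathrm{Id}-\ell C\succ0,\qquad \operatorname{tr}C(\mathrm{Id}-\ell C)^{-1}\le1.$$
This holds at $t=0$. It implies $\|C\|_{\rm op}\le1/(1+\ell)$, which is the claim at $t=s$. If $C=0$, we stop.

Otherwise let $\mu_j$ be the eigenvalues of $C(\mathrm{Id}-\ell C)^{-1}$. The operator $Q=(\mathrm{Id}-(\ell+\frac12)C)^{-1}$ is positive definite, and $CQ$ has eigenvalues $\nu_j=\mu_j/(1-\mu_j/2)$. Hence $\sum\nu_j\le2$ and $\nu_j-\mu_j\le\nu_j^2/2$. Since
$$\sum_i d_i^\top Qd_i=\sum_j\nu_j,\qquad\sum_i d_i^\top QCQd_i=\sum_j\nu_j^2,$$
some nonzero $d=d_i$ satisfies $d^\top QCQd/(d^\top Qd)\ge\frac12\sum\nu_j^2$. Choose this $c_i$.

The compression of $Q^{-1}$ to $V\cap d^\perp$ is positive definite. Its inverse, extended by zero, is $Q-Qdd^\top Q/(d^\top Qd)$. The new trace is therefore at most $\sum\nu_j-\frac12\sum\nu_j^2\le\sum\mu_j\le1$. ∎

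### A.3 Proof of Theorem 3.1

If $W=0$, Lemma A.1(c) gives $J=0$ for every stable algebra. So assume $A\ne0$ and $\|P\|_\infty=1$.

For any stable algebra, each summand in Lemma A.1(c) has absolute value at most
$$\mathbb E\,|A(y_1,\dots,y_k)|\,\eta(y_1)\eta(y_2)\le\|A\|_2\,\mathbb E\eta^2\le\|A\|_2J.$$
Thus $J\le k(k-1)\beta J$, which proves the assertion about $\mathcal A_\circ$. The general case takes five steps.

**Step 1: Initial anchors.** Give functions on $[n]^2$ the inner product $\mathbb E\gamma ff'$. For each $\mathbf z=(z_2,\dots,z_k)$, consider the vector
$$c_{\mathbf z}=\Bigl(\prod_{j=2}^k\frac{\gamma(z_j)}{n^2}\Bigr)^{1/2}\frac{W(\cdot,\mathbf z)}{\|A\|_2}.$$
The squared norms sum to at most one, because $|P|\le1$ and $\mathbb E_x\gamma=1$. Apply Lemma A.2 with $s=\lfloor32k^4\beta^2\rfloor$, and let $X_0$ consist of the input vertices occurring in the chosen tuples.

Fix any $X\supseteq X_0$, and use the notation of A.1 for $\mathcal A_X$. The chosen vectors are measurable. Hence, if $f$ is orthogonal to all measurable functions under the uniform average, the lemma applies to $f/\gamma$. Writing $g_f(\mathbf z)=\mathbb E_zW(z,\mathbf z)f(z)$, we get
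$$\mathbb E\,g_f^2\,\gamma^{\otimes(k-1)}\le\Bigl(\frac{\tau}{4k^2}\Bigr)^2\,\mathbb E\frac{f^2}{\gamma}.\tag{2}$$

**Step 2: A pointwise bound.** For $\mathbf y\in[n]^{k-1}$, let $\bar\gamma_{\mathbf y}$ be the average of $\gamma$ after the entries of $\mathbf y$ are added to $X$. Define $\theta\ge0$ by
$$\theta^2/2=\max_{\mathbf y}\bigl(I(\bar\gamma_{\mathbf y})-I(\bar\gamma)\bigr).$$

Let $Y$ be a union of cells, and regard $1_Y$ as a function of the input vertex. If $\mathbf z$ has input coordinates $\mathbf y$, then $1_YW(\cdot,\mathbf z)$ becomes measurable once $\mathbf y$ is added. Lemma A.1(b) and Cauchy–Schwarz give
$$|g_{h1_Y}(\mathbf z)|=\bigl|\mathbb E\,1_YW(\cdot,\mathbf z)(\bar\gamma_{\mathbf y}-\bar\gamma)\bigr|\le\theta\,\|A(\cdot,\mathbf y)\|_2.$$
Now average over $z_3,\dots,z_k$ against nonnegative functions $\mu_j$ with $\mathbb E_x\mu_j(x,y)=1$ for all $y$. By symmetry and Jensen's inequality,
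$$\bigl|W[h1_Y,\mu_3,\dots,\mu_k](x,y)\bigr|\le\theta\,w(y).\tag{3}$$

**Step 3: Light vertices.** Put
$$U=\{y:\theta w(y)\le\tau/(8k^3)\}.$$
This is a union of cells, since $w\in\mathcal A_X$. Telescoping and (3) give
$$\bigl|W[\gamma^{k-1}]-W[\bar\gamma^{k-1}]\bigr|\le(k-1)\theta w.$$
So (1) reads $\log\gamma=\psi+\zeta+v(y)/\tau$, where $\psi=(kW[\bar\gamma^{k-1}]+u)/\tau$ is measurable and $|\zeta|\le1/(8k)$ for $y\in U$.

The constraint $\mathbb E_x\gamma=1$ gives $\gamma=e^{\psi+\zeta}/\mathbb E_xe^{\psi+\zeta}$. On $U$, this is within a factor $e^{\pm1/(4k)}$ of the measurable function $e^\psi/\mathbb E_xe^\psi$. Averaging over cells shows the same for $\bar\gamma$. Therefore $|h|\le\gamma/k$ on $U$.

Set $h_1=h1_U$, $h_2=h-h_1$ and $\chi=\mathbb E(h_1^2/\gamma)$. Using $(a-b)\log(a/b)\ge(a-b)^2/\max\{a,b\}$, we obtain
$$\chi\le k^{-2},\qquad\chi\le2J.\tag{4}$$

**Step 4: The other vertices control the defect.** Let $\tilde\gamma=\gamma-h_1=\bar\gamma+h_2$. It equals $\bar\gamma$ on $U$ and $\gamma$ elsewhere, so it is positive and $\mathbb E_x\tilde\gamma=1$. Both $h_1$ and $h_2$ are orthogonal to all measurable functions. By Lemma A.1(c),
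$$\frac{\tau J}k=W(h_2,\gamma^{k-1})+W(h_1,\tilde\gamma^{k-1})+\mathbb E\,g_{h_1}\bigl(\gamma^{\otimes(k-1)}-\tilde\gamma^{\otimes(k-1)}\bigr).$$

From the first term subtract $W(h_2,\bar\gamma^{k-1})=0$, and from the second subtract $W(h_1,\bar\gamma^{k-1})=0$. Telescoping leaves $2(k-1)$ terms of the form $W(h_2,h1_Y,\mu_3,\dots,\mu_k)$, with $Y\in\{[n],U\}$ and $\mu_j\in\{\gamma,\bar\gamma,\tilde\gamma\}$. By (3) and $\eta\leq2$, each is at most $2\theta\,\mathbb E[w1_{U^c}]$.

For the third term, (4) gives
$$\mathbb E\frac{(\gamma^{\otimes(k-1)}-\tilde\gamma^{\otimes(k-1)})^2}{\gamma^{\otimes(k-1)}}=(1+\chi)^{k-1}-1\le k^2\chi.$$
By Cauchy–Schwarz and (2), the third term is at most $\tau\chi/(4k)\le\tau J/(2k)$. Moving it to the left yields
$$R\le J\le\frac{8k^2\theta}{\tau}\,\mathbb E\Bigl[w\,1\bigl\{\theta w>\tau/(8k^3)\bigr\}\Bigr].\tag{5}$$

**Step 5: Greedy anchoring.** Start with $X=X_0$. While $\theta>0$, add a tuple attaining the maximum in Step 2. Each round adds a new vertex and lowers $R$ by $\theta^2/2$. The process ends with $\theta=0$, and then (5) gives $J=0$.

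It remains to count the rounds. For $\lambda\in\{2^j:j\in\mathbb Z\}$, let $N_\lambda$ be the number of rounds with $\lambda/2<\theta\le\lambda$. Each such round lowers $R$ by more than $\lambda^2/8$, and $R$ is nonnegative and never increases. Applying (5) at the first such round gives
$$N_\lambda\le\frac{64k^2}{\tau\lambda}\,\mathbb E\Bigl[w\,1\bigl\{\lambda w>\tau/(8k^3)\bigr\}\Bigr].$$
For fixed $y$, the sum of $1/\lambda$ over the powers of two satisfying this condition is at most $16k^3w(y)/\tau$. Hence
$$\sum_\lambda N_\lambda\le\frac{1024k^5\,\mathbb Ew^2}{\tau^2}=1024k^5\beta^2.$$
In total, $|X|\le(k-1)(32k^4+1024k^5)\beta^2\le1024k^6\beta^2$. ∎

### A.4 Proof of the Upper Bounds in Theorem 3.3

**Lemma A.3 (Transfer).** *Let $\gamma$ be stationary for $(P,A,\tau)$. Suppose that either*

- *$\gamma$ is $\mathcal A_X$-measurable and $A\equiv_{|X|+2}B$, or*
- *$\gamma$ is $\mathcal A_\circ$-measurable and $A\equiv_1B$.*

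*Then some stationary coupling for $(P,B,\tau)$ has the same values of $\mathcal E$ and $I$.*

*Proof.* List $X$ as $\mathbf a=(a_1,\dots,a_p)$. We use smoothed generators, so that only simple patterns arise even for weighted inputs.

**Generators.** Let $M$ be the positive semidefinite operator with kernel $\mathbb E_{\mathbf y}A(y,\mathbf y)A(y',\mathbf y)$ under the uniform measure, and let $M_j$ be the kernel of $M^j$. A *term* is a formal expression built by products and brackets $A[\,\cdots]$ from $1$ and the generators
$$M_j(\cdot,a_i)\quad(j\ge1),\qquad\qquad y\mapsto M_j(y,y)\quad(j\ge2).$$
Write $\omega^{A,\mathbf a}$ for the function defined by a term $\omega$. These functions span a stable algebra $\mathcal B$.

We claim that $\mathcal A_X\subseteq\mathcal B$. The projection $\Pi$ onto the range of $M$ is a polynomial in $M$ without constant term. So $M=\Pi M$ is a combination of the powers $M^j$ with $j\ge2$, and its diagonal $w^2$ lies in $\mathcal B$. Hence $w\in\mathcal B$.

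If $Mf=0$, then $\mathbb E_{\mathbf y}(\mathbb E_yA(y,\mathbf y)f(y))^2=0$. Applying $\Pi$ to an argument of $A[\,\cdots]$ therefore changes nothing. For anchors $y_2,\dots,y_k$ and $\delta_y=n1_{\{y\}}$, this gives
$$A(\cdot,y_2,\dots,y_k)=A[\Pi\delta_{y_2},\dots,\Pi\delta_{y_k}]\in\mathcal B,$$
which proves the claim.

**Patterns.** Each term is the density of a hypergraph with a root fixed at $y$ and $p$ other labeled vertices fixed at $\mathbf a$:

- $M_j(\cdot,a_i)$ is a chain from the root to label $i$. Its $2j$ edges are $\{y_{\ell-1}\}\cup\mathbf u_\ell$ and $\mathbf u_\ell\cup\{y_\ell\}$, with fresh $(k-1)$-sets $\mathbf u_\ell$.
- $M_j(y,y)$ is such a chain with both ends at the root.
- A product identifies the roots and corresponding labels of its factors.
- A bracket identifies corresponding labels of its arguments, and adds one edge through their $k-1$ roots and a new root.

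No edge is repeated, since closed chains have $j\ge2$. Given terms $\omega_1,\dots,\omega_m$, glue their hypergraphs along the labels and discard isolated vertices. The resulting pattern $F$ satisfies
$$t(F,A)=\mathbb E_{\mathbf a\in[n]^p}\prod_i\mathbb E_y\,\omega_i^{A,\mathbf a}(y).\tag{6}$$

With the labels deleted, the construction gives a tree decomposition with one bag per edge, provided we add the root of each closed chain to the bags along that chain. Each bag is covered by at most two edges. Adding the non-isolated labels to every bag costs at most $p$ more edges. Thus $F$ has width at most $p+2$.

**Transport.** For uniformly random $\mathbf a$, the sequence $(\mathbb E_y\,\omega^{A,\mathbf a})_\omega$ takes finitely many values, as does its counterpart for $B$. By (6), the two sequences have the same mixed moments. Polynomial interpolation shows that they have the same distribution. For our original $\mathbf a$, there is therefore a tuple $\mathbf b$ with
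$$\mathbb E_y\,\omega^{A,\mathbf a}=\mathbb E_y\,\omega^{B,\mathbf b}\qquad\text{for all terms }\omega.$$

Every linear combination of terms then has the same mean square on both sides. Consequently, $\omega^{A,\mathbf a}\mapsto\omega^{B,\mathbf b}$ extends to a well-defined linear bijection $\Phi$ between the spans. It preserves $1$, products, means and brackets, so it is induced by a size-preserving bijection of cells.

Put $\gamma'(x,\cdot)=\Phi(\gamma(x,\cdot))$. This is a positive coupling with the same $I$ and $\mathcal E$. In (1), the function $v$ belongs to $\mathcal B$ because every other term is measurable. Applying $\Phi$ to (1) shows that $\gamma'$ is stationary.

For $\mathcal A_\circ$, use the terms built from $1$ alone. Their patterns have width at most one, and the rest of the proof is unchanged. ∎

Theorem 3.1 and Lemma A.3 transfer every stationary pair $(\mathcal E,I)$ from $A$ to $B$, and likewise from $B$ to $A$. Since maximizers are stationary, both upper bounds in Theorem 3.3 follow. ∎

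### A.5 Proof of the Upper Bound in Proposition 3.5

The bound $O_k(\tau^{-2})$ follows from Theorem 3.3. For the other bound we use an $\epsilon$-net, as in [15], with $\epsilon=\tau/(2k^2)$.

Sample $\lceil2\epsilon^{-1}\log n\rceil$ tuples from $[n]^{k-1}$. By a union bound, some sample distinguishes every two slices $A(y,\cdot)$ and $A(y',\cdot)$ that differ on more than an $\epsilon$-fraction of tuples. Let $X$ consist of the vertices in this sample.

Let $E_i$ average slot $i$ over the cells of $\mathcal A_X$, and set $A^\perp=(\mathrm{Id}-E_1)(\mathrm{Id}-E_2)A$. For each fixed $y_1$, the mean of $|(\mathrm{Id}-E_1)A|$ is at most $\epsilon$, so the mean of $|A^\perp|$ is at most $2\epsilon$. By symmetry, the latter bound also holds for each fixed $y_2$.

For any stationary coupling, $h(x,\cdot)$ has mean zero on every cell. We may therefore replace $A$ by $A^\perp$ in the last expression of Lemma A.1(c). Using $2\eta(y_1)\eta(y_2)\le\eta(y_1)^2+\eta(y_2)^2$, we get
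$$\tau J\le k(k-1)\,\mathbb E|A^\perp|\eta(y_1)\eta(y_2)\le2\epsilon k(k-1)\,\mathbb E\eta^2\le(1-1/k)\,\tau J.$$
Hence $J=0$, and Lemma A.3 applies with $|X|=O_k(\tau^{-1}\log n)$. ∎

## B Separation Constructions

The graphs below are a standard gap version of the Cai–Fürer–Immerman construction [8, 9]. They use the conflict graph of [10] and an expansion argument in the style of [11]. We give the details because we need bounded degree, linear width and a linear gap together.

### B.1 The Parity Pair

Put $\delta=1/(108e^4)$, and let $m\ge1/\delta$ be even. Take $m$ equations with five slots each and $m/2$ variables with ten slots each, and match the slots at random. Let $C_i$ be the set of variables in equation $i$.

For $1\le j\le\delta m$, the probability that some $j$ equations use at most $3j$ variables is at most
$$\binom mj\binom{m/2}{3j}\Bigl(\frac{6j}m\Bigr)^{5j}\le\Bigl(\frac{36e^4j}m\Bigr)^j\le3^{-j}.$$
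Fix a matching for which this never happens. Among any $j\le\delta m$ equations, at least $2\cdot3j-5j=j$ variables then lie in exactly one of the sets $C_i$. Writing $\partial z=\sum_iz_i1_{C_i}$ over $\mathbb F_2$ and $|\cdot|$ for Hamming weight, we have
$$|z|\le\delta m\quad\Longrightarrow\quad|\partial z|\ge|z|.\tag{7}$$

For $b\in\mathbb F_2^m$, the graph $G_b$ has vertices $(i,\sigma)$, where $\sigma\in\mathbb F_2^{C_i}$ has coordinate sum $b_i$. Two vertices are adjacent if they disagree on a common variable. The number $N$ of vertices is independent of $b$ and satisfies $m\le N\le16m$. All degrees are at most $800$.

The independence number $\alpha(G_b)$ is the largest number of simultaneously satisfiable equations, so $\alpha(G_0)=m$. At most $2^{m/2}$ right-hand sides are satisfiable, and a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. We can therefore fix $b^*$ with $\alpha(G_{b^*})\le0.9m$.

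**Lemma B.1.** *If a graph $F$ has a tree decomposition with bags of size at most $\ell$, where $10\ell\le\delta m$, then $\hom(F,G_b)$ does not depend on $b$.*

*Proof.* Fix the equation $i(u)$ to which each vertex $u$ is mapped, and sum over all assignments $\sigma_u\in\mathbb F_2^{C_{i(u)}}$. Expand each parity condition as
$$\frac12\sum_{\epsilon_u\in\mathbb F_2}(-1)^{\epsilon_u(b_{i(u)}+\sum\sigma_u)}.$$
Expand each adjacency condition in the characters of $\sigma_u+\sigma_v$, indexed by sets $D_{uv}\subseteq C_{i(u)}\cap C_{i(v)}$. A term survives the summation only if
$$\sum_{v\sim u}1_{D_{uv}}=\epsilon_u1_{C_{i(u)}}\qquad\text{for every }u.\tag{8}$$
For $U\subseteq V(F)$, let $z(U)=\sum_{u\in U}\epsilon_u\mathbf e_{i(u)}\in\mathbb F_2^m$. The term depends on $b$ only through $(-1)^{b\cdot z(V(F))}$. It suffices to show that $z(V(F))=0$.

Take a nice tree decomposition with empty root and leaf bags. Let $U_t$ be the set of vertices that occur below node $t$ but not in its bag. Sum (8) over $U_t$. Internal edges cancel, and the other edges end in the bag, so $|\partial z(U_t)|\le5\ell$.

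We show by induction that $|z(U_t)|\le5\ell$. This holds at the leaves. At any other node, the bound for the children gives $|z(U_t)|\le10\ell\le\delta m$, and (7) improves this to $5\ell$. At the root, $\partial z(V(F))=0$, so (7) gives $z(V(F))=0$. ∎

### B.2 Proof of Proposition 3.4

**Construction.** Let $m$ be the least even integer with $\delta m\ge10kr$, and let $n\ge16m$. Put $q=\lfloor n/N\rfloor\ge n/(32m)$. Form $G_b^+$ by replacing each vertex of $G_b$ with $q$ nonadjacent twins and adding $n-qN$ isolated vertices.

Let $A_b$ be the hypergraph of all $k$-sets that contain an edge of $G_b^+$. Its edge density is at most $\binom k2\,800q/n\le400k^2/m$. We take $A=A_0$ and $B=A_{b^*}$.

**Equal densities.** The adjacency tensor is
$$A_b(y_1,\dots,y_k)=\prod_{i<j}\bigl(1-1\{y_i=y_j\}\bigr)\cdot\Bigl(1-\prod_{i<j}\bigl(1-G_b^+(y_i,y_j)\bigr)\Bigr).$$
Substitute this into $t(F,A_b)$, expand, and contract the equality constraints. Terms containing a loop vanish. What remains is a linear combination, with coefficients independent of $b$, of counts $\hom(F',G_b^+)$ for minors $F'$ of the clique expansion of $F$.

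If $F$ has width at most $r$, each $F'$ has a tree decomposition with bags of size at most $kr$. A component $F''$ containing an edge contributes the factor $q^{|V(F'')|}\hom(F'',G_b)$, and an isolated vertex contributes $n$. Lemma B.1 gives $A\equiv_rB$.

**Different scores.** Choose $T\subseteq[n]$ with $|T|=qm+n-qN\ge n/16$, and put $P=-1_{T^k}$.

The graph $G_0^+$ has an independent set of size $|T|$. Couple $T$ uniformly to this set, and couple the two complements uniformly. This coupling has $\mathcal E=0$ and $I\le\log2$, so
$$S_\tau(P,A)\ge-\tau\log2.$$

Now take any coupling for $B$, and put $\xi(y)=\mathbb E_x1_T(x)\gamma(x,y)$. Then $0\le\xi\le1$ and $\sum_y\xi(y)=|T|$. Let $\bar\xi_v$ be the mean of $\xi$ over the twins of $v$. The added isolated vertices carry mass at most $n-qN$, so $\sum_v\bar\xi_v\ge m$.

Select each $v$ independently with probability $\bar\xi_v$, and delete one end of each selected edge. The result is an independent set, so taking expectations gives
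$$\sum_{uv\in E(G_{b^*})}\bar\xi_u\bar\xi_v\ge m-\alpha(G_{b^*})\ge m/10.$$
In $-\mathcal E(\gamma)=\mathbb E\,B(y_1,\dots,y_k)\prod_i\xi(y_i)$, retain only the tuples of distinct vertices whose first two entries are adjacent. Since $|T|-k\ge n/32$,
$$-\mathcal E(\gamma)\ge n^{-k}\cdot2q^2\,\frac m{10}\,(|T|-k)^{k-2}\ge\frac1{5\cdot32^k\,m}=:\tau_m.$$
For $0\le\tau\le\tau_m$, we conclude that
$$S_\tau(P,B)\le-\tau_m<-\tau\log2\le S_\tau(P,A).$$
As $m=\Theta_k(r)$, the proposition follows. ∎

### B.3 Proof of the Lower Bounds

At $\tau=1/(Kr)$, the witnesses satisfy $\|P\|_\infty^2\max\{\|A\|_2^2,\|B\|_2^2\}/\tau^2\le K^3r$. Hence $r_k(\beta)>r$ for every positive integer $r\le\beta^2/K^3$. This proves the lower bound in Theorem 3.3 with $c_k=K^{-3}$.

The witnesses also lie in the unit cube, and they exclude every level $r\le\min\{n,1/\tau\}/K$. This proves the lower bound in Proposition 3.5. ∎

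## C Related Work

**Pattern counting and expressivity.** Dvořák [4] and Dell, Grohe and Rattan [5] characterize WL equivalence through homomorphism counts. Scheidt and Schweikardt [12] give a logical characterization for generalized hypertree width. Lemma A.3 adapts the labeled-pattern method of this literature. The hierarchy and the score studied here are those of [1].

**The concave regime.** Rioux, Goldfeld and Kato [13] identify a convex regime for a variational form of the Euclidean entropic Gromov–Wasserstein problem, and observe that a unique optimizer inherits symmetries. Averaging over stable partitions is a known reduction for linear programs [14]. Our level-one statement is in this tradition. To our knowledge, Theorem 3.1 is the first such exact reduction for regularized alignment that holds at every positive temperature with a number of anchors independent of $n$.

**Alignment without entropy.** The closest work on WL and alignment concerns edit distance. Dahan, Grohe, Neuen and Novotný [15] show that WL dimension $O(\epsilon^{-1}\log n)$ separates graphs at edit distance at least $\epsilon n^2$, and that dimension $\Omega(1/\epsilon)$ is needed. Proposition 3.5 parallels these bounds and borrows their use of nets and blow-ups. Pikhurko and Verbitsky [16] show that the logarithm is necessary. Hard alignment of dense graphs thus cannot even be closely approximated at a width independent of $n$, whereas every fixed positive temperature makes the score an exact invariant of bounded width.

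**Mean-field approximation.** Subgraph densities approximate the free energies of dense spin systems with a fixed number of spins [17]. The entropy increments in Steps 2 and 5 of A.3 are modeled on correlation rounding [18], which Jain, Koehler and Risteski [19] use to bound the mean-field error by a Frobenius norm. These results leave an additive error. Here, inequality (5) combines the increments with stationarity and column selection, so that the greedy process reaches zero defect in $O_k(\beta^2)$ rounds.
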